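\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbbm{1}_{[#1]}}

\begin{document}

\begin{frontmatter}

\title{A comparison approach to weak convergence of regulated multi-class matching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a queueing system in which a match instantly removes one agent from each of $K\geq2$ classes. Arrivals are Poisson, patience times are exponential, and each buffer may be finite or infinite. Xie and Figueroa-L\'opez used infinitesimal generators to propose a diffusion limit for this system, in the regime where the arrival rates are $\lambda_0n+\beta_i\sqrt n+o(\sqrt n)$ and the buffers are at least of order $\sqrt n$. We give a short proof of the weak convergence under their hypotheses. It rests on one deterministic inequality for the cumulative losses, which yields boundedness, convergence, and existence and uniqueness of the limit. Their limiting equation is false as printed: a finite-variation term common to all queues is missing, and the off-diagonal covariances are too large by a factor of two. We prove the corrected equation and show that both corrections are necessary. We also identify the limit as the unique solution of the regulated coupled stochastic integral equation that they anticipated.
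\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many operations can start only when several kinds of participants are present together. A product needs one part of every type, and a team needs one member in every role. In a multi-class matching system, each of $K$ classes waits in its own queue, and one agent from every class departs as soon as all classes are represented. Hence some queue is always empty. Agents are lost in two ways: they abandon when their patience expires, and they are blocked when their buffer is full.

Heavy-traffic limits are often proved by writing the queue length as a continuous function of the input. Here blocking depends on the number of matches, and the number of matches depends on blocking in all classes. Xie and Figueroa-L\'opez \cite{XF} observed that the resulting fixed-point map is non-expansive, which is not enough for the contraction principle. They turned to infinitesimal generators. That route has to deal with discontinuous and degenerate coefficients, correct the test functions at the buffers, and establish that the limiting operator generates a Feller semigroup.

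This article returns to sample paths and uses convexity in place of contraction. It makes three contributions. First, we prove the weak convergence asserted in \cite[Theorem~1]{XF} under the same Markovian and heavy-traffic assumptions, for every $K\ge2$, any mixture of finite and infinite buffers, and random initial states. Each queue length is a sublinear function of the net inputs. A first-crossing argument turns this fact into a comparison inequality, which shows that the scaled losses form a Cauchy sequence. No generator, moment bound, tightness criterion, fixed-point theorem or result on reflection maps is used.

Second, the same argument constructs the limit and shows that it is the unique solution of a regulated coupled stochastic integral equation. This identification was left as an open question in \cite[Section~4]{XF}.

Third, we derive the stochastic differential equation of the limit. It differs from the one printed in \cite[Theorem~1]{XF} by a scalar finite-variation term and by a factor of two in the off-diagonal covariances. The printed equation cannot be proved, because it is false (Remark~\ref{rm:false}). The corrected one solves the martingale problem for the operator computed in \cite{XF} (Remark~\ref{rm:generator}).

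Heavy-traffic analysis of assembly-like queues goes back to Harrison \cite{Harrison}, and related control problems are treated in \cite{PW} and \cite{GW}. For $K=2$ the model is a double-ended queue. Its diffusion limits with reneging are obtained in \cite{LGK} and \cite{Liu}, and with admission control in \cite{LW}. Apart from \cite{XF}, the closest work is that of Xie \cite{Xie}, who treats general $K$ without buffers by a martingale representation and a contraction argument. We take from \cite{Xie} the formula for the number of matches as a minimum. A semimartingale decomposition is also given there in the absence of abandonment and buffers. For $K\geq3$ with finite buffers, we know of no earlier argument other than that of \cite{XF}.

Our tools have precedents in other settings. Forming a convex combination with a strict sub- or supersolution is a standard way to prove uniqueness for quasi-variational inequalities (cf.\ \cite{Laetsch}, \cite{Ishii}). It applies here because the buffer constraints have the form $y_i-y_j\leq b_i$ familiar from optimal switching (cf.\ \cite{HT}). Pathwise comparison of regulators in the orthant is developed in \cite{KW} and \cite{Rama}. The time-change construction of abandonment is standard (cf.\ \cite{PTW}), and the decomposition of a minimum of semimartingales belongs to the theory of ranked processes (cf.\ \cite{BG}). We prove directly what we need of these ideas.

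Section~\ref{sec:model} describes the model, and Section~\ref{sec:framework} gives the scaling and the assumptions. Section~\ref{sec:analysis} states and proves the limit theorem and then compares it with the statement in \cite{XF}.

\textbf{Notation.} We write $e_i$ for the unit vectors of $\mathbb R^K$, $\one=(1,\dots,1)^\intercal$, and $I$ for the identity matrix. Inequalities between vectors hold coordinatewise. Put $|y|=\max_i|y_i|$ and $\|f\|_T=\sup_{t\le T}|f(t)|$. The space of right-continuous $\mathbb R^d$-valued paths with left limits on $[0,T]$ is $D^d[0,T]$, with the Skorokhod topology, and $\Rightarrow$ stands for weak convergence. Define $\pi:\mathbb R^K\to\mathbb R^K$ by
\[
\pi_i(y)=y_i-\min_jy_j=\max_j\,(y_i-y_j).
\]
Each $\pi_i$ is sublinear, that is, subadditive and positively homogeneous. Moreover,
\begin{equation}\label{eq:pi}
\pi(y+r\one)=\pi(y)\ \ (r\in\mathbb R),\qquad 0\le\pi_i(y)\le2|y|,\qquad \pi_i(y)\le y_i\ \text{ if }y\ge0 .
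\end{equation}

\section{Basic Model}
\label{sec:model}

The model is that of \cite{XF}. Class $i\in\{1,\dots,K\}$ has queue length $Q_i(t)$ and a buffer whose size is a positive integer or $\infty$. Initially no queue exceeds its buffer and at least one is empty. Let $A_i(t)$, $L_i(t)$ and $G_i(t)$ count the class-$i$ agents who arrive, are blocked, and abandon during $(0,t]$. An arrival is blocked exactly when it finds its buffer full. If $R(t)$ counts the matches, then
\[
Q(t)=Q(0)+A(t)-L(t)-G(t)-R(t)\one .
\]
Matching is instantaneous, so $\min_iQ_i(t)=0$. Therefore
\begin{equation}\label{eq:model}
R=\min_j\{Q_j(0)+A_j-L_j-G_j\},\qquad Q=\pi\big(Q(0)+A-L-G\big).
\end{equation}
Given the initial state and the arrivals, the queues are thus determined by the total loss $L+G$. This is the quantity that we shall estimate.

\section{Asymptotic Framework}
\label{sec:framework}

Consider a sequence of such systems indexed by $n$, with buffers $b_i^n$. The arrival process $A_i^n$ is Poisson with rate $\lambda_i^n$, and
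\[
G_i^n(t)=N_i\Big(\delta_i^n\int_0^tQ_i^n(s)\,ds\Big),
\]
where $N_i$ is a unit-rate Poisson process and $\delta_i^n\to\delta_i\in(0,\infty)$. The vector $Q^n(0)$ and the processes $A_1^n,\dots,A_K^n,N_1,\dots,N_K$ are independent. The two remaining assumptions are also those of \cite{XF}.

\textbf{Assumption 1} (Buffer conditions). For every $i$, $b_i^n/\sqrt n\to b_i\in(0,\infty]$.

\textbf{Assumption 2} (Heavy-traffic condition). There is $\lambda_0>0$ such that $(\lambda_i^n-\lambda_0n)/\sqrt n\to\beta_i\in\mathbb R$ for every $i$.

Write $b=(b_i)$, $\beta=(\beta_i)$ and $\delta=\operatorname{diag}(\delta_1,\dots,\delta_K)$. Let $\hat Q^n,\hat L^n,\hat G^n$ be $Q^n,L^n,G^n$ divided by $\sqrt n$, and set
\[
\hat R^n(t)=\frac{R^n(t)-\lambda_0nt}{\sqrt n},\qquad
\xi^n(t)=\hat Q^n(0)+\frac{A^n(t)-\lambda_0nt\one}{\sqrt n}.
\]
Then \eqref{eq:model} becomes
\begin{equation}\label{eq:scaled}
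\hat R^n=\min_j\{\xi_j^n-\hat L_j^n-\hat G_j^n\},\qquad \hat Q^n=\pi(\xi^n-\hat L^n-\hat G^n).
\end{equation}

Let $\chi_i(x)=\ind{\prod_{j\ne i}x_j\ne0}$, which indicates that a class-$i$ arrival in state $x$ completes a match, and let $\chi=(\chi_1,\dots,\chi_K)^\intercal$. The Markov chain $\hat Q^n$ has the transitions
\begin{align*}
x&\to x+(e_i-\chi_i(x)\one)/\sqrt n&&\text{at rate }\lambda_i^n\ind{x_i<b_i^n/\sqrt n},\\
x&\to x-e_i/\sqrt n&&\text{at rate }\delta_i^n\sqrt n\,x_i .
\end{align*}
It is the chain whose generator is displayed in \cite[(13)--(14)]{XF}. Its limit will take values in
\[
E=\{x\in\mathbb R^K:\ 0\le x\le b,\ \min_ix_i=0\}.
\]

\section{Asymptotic analysis}
\label{sec:analysis}

As in \cite{XF}, a \emph{local time of $X_i$ at the buffer $b_i$} means a regulator: a continuous nondecreasing process $U_i$ with $U_i(0)=0$ and $\int_0^\infty\ind{X_i(s)<b_i}\,dU_i(s)=0$. In particular, $U_i=0$ if $b_i=\infty$.

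\begin{theorem}\label{thm:main}
Consider the systems of Section~\ref{sec:framework} under Assumptions 1--2, and suppose that $\hat Q^n(0)\Rightarrow X(0)$. Let $W$ be a standard $K$-dimensional Brownian motion independent of $X(0)$.

\textup{(a)} There is a pathwise unique triple $(X,U,R)$ of continuous processes such that $X$ takes values in $E$, each $U_i$ is a local time of $X_i$ at $b_i$, and
\begin{equation}\label{eq:coupled}
X(t)=X(0)+\int_0^t(\beta-\delta X(s))\,ds+\sqrt{\lambda_0}\,W(t)-U(t)-R(t)\one .
\end{equation}
The triple is adapted to the augmented filtration of $(X(0),W)$, and $X$ is a strong Markov process. For every $T>0$,
\[
(\hat Q^n,\hat L^n,\hat R^n)\Rightarrow(X,U,R)\quad\text{in }D^{2K+1}[0,T].
\]

\textup{(b)} With $\Sigma(x)=\sqrt{\lambda_0}\,(I-\one\chi(x)^\intercal)$, the limit satisfies
\begin{equation}\label{eq:sde}
X(t)=X(0)+\int_0^t(\beta-\delta X(s))\,ds+\int_0^t\Sigma(X(s))\,dW(s)-U(t)-V(t)\one .
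\end{equation}
Here $V(t)=\int_0^t\beta^\intercal\chi(X(s))\,ds-\Lambda(t)$, where $\Lambda$ is continuous and nondecreasing, starts at $0$, and increases only when at least two coordinates of $X$ vanish. The matrix $a=\Sigma\Sigma^\intercal$ has entries
\begin{equation}\label{eq:a}
a_{m,m}=\lambda_0\Big(1-\chi_m+\sum_{k\ne m}\chi_k\Big),\qquad a_{m,l}=\lambda_0\sum_{k\ne m,l}\chi_k\quad(m\ne l).
\end{equation}
\end{theorem}

Part (a) uses the strong law and the functional central limit theorem for Poisson processes. It also uses Skorokhod's representation theorem, by which a weakly convergent sequence in a separable metric space can be realized as an almost surely convergent one \cite[Theorem~6.7]{Bill}. Part (b) uses It\^o's formula and two textbook facts about a continuous semimartingale $Z$:
\begin{itemize}
\item[(F1)] $\int_0^t\ind{Z(s)=0}\,d\langle Z\rangle_s=0$, by the occupation times formula \cite[Corollary~VI.1.6]{RY}.
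\item[(F2)] If uniformly bounded predictable processes $H^k$ converge pointwise to $H$, then $\int H^k\,dZ\to\int H\,dZ$ uniformly on compact intervals, in probability \cite[Theorem~IV.2.12]{RY}.
\end{itemize}

\begin{proof}
Step 1 is deterministic and contains the comparison inequality. Step 2 applies it to the queues and proves (a). Step 3 rewrites \eqref{eq:coupled} as \eqref{eq:sde}.

\medskip
\textit{Step 1.} Let $\psi\in D^K[0,T]$ and $c\in(0,\infty]^K$. For a continuous path $w:[0,T]\to\mathbb R^K$, put
\[
x=\pi(\psi-w),\qquad u(t)=w(t)-\int_0^t\delta x(s)\,ds .
\]
We call $w$ a \emph{loss path} for $(\psi,c)$ if $x\le c$ and every $u_i$ is nondecreasing, with $u_i(0)=0$ and $\int_0^T\ind{x_i<c_i}\,du_i=0$. A loss path is nonnegative, and it remains a loss path on any shorter interval $[0,\tau]$.

Fix a continuous path $\xi:[0,T]\to\mathbb R^K$. Choose $\eta>0$ with $4\eta<\min_ib_i$, and a continuously differentiable path $\phi$ with $\|\xi-\phi\|_T<\eta$. Set $h(t)=\phi(t)+\kappa(1+t)\one$, with $\kappa$ so large that
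\begin{equation}\label{eq:h}
h_i(0)>0\quad\text{and}\quad\dot h_i\ge4\eta\delta_i\ \text{ on }[0,T]\qquad\text{for all }i .
\end{equation}

\begin{claim}\label{cl:compare}
Let $\tau\le T$ and $0<\theta\le1$. Let $w$ and $\tilde w$ be loss paths on $[0,\tau]$ for $(\psi,c)$ and $(\tilde\psi,\tilde c)$. Suppose that
\[
\|\psi-\phi\|_\tau\le\eta,\qquad2\|\tilde\psi-\psi\|_\tau\le\theta\eta,\qquad(1-\theta)\|x_i\|_\tau+4\theta\eta<\tilde c_i\ \text{ for all }i .
\]
Then $\tilde w\le(1-\theta)w+\theta h$ on $[0,\tau]$.
\end{claim}

The path $z=(1-\theta)w+\theta h-\tilde w$ is continuous, and all its coordinates are positive at time $0$. If the claim fails, let $t$ be the first time at which some coordinate $z_i$ vanishes. Choose $s<t$ such that $z_i\le\theta\eta$ on $[s,t]$. Apply $\pi_i$ to the identity
\[
\tilde\psi-\tilde w=(1-\theta)(\psi-w)+\theta(\psi-h)+(\tilde\psi-\psi)+z .
\]
Since $\pi(\psi-h)=\pi(\psi-\phi)$ and $z\geq0$ up to time $t$, sublinearity and \eqref{eq:pi} give
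\[
\tilde x_i\le(1-\theta)x_i+2\theta\eta+\theta\eta+z_i\le(1-\theta)x_i+4\theta\eta<\tilde c_i\qquad\text{on }[s,t].
\]
Hence $\tilde u_i$ is constant on $[s,t]$. By the same bound, the monotonicity of $u_i$, and \eqref{eq:h},
\[
\tilde w_i(t)-\tilde w_i(s)=\delta_i\int_s^t\tilde x_i(r)\,dr\le(1-\theta)\big(w_i(t)-w_i(s)\big)+\theta\big(h_i(t)-h_i(s)\big).
\]
This says that $z_i(t)\ge z_i(s)>0$, a contradiction. Claim~\ref{cl:compare} follows.

Comparing a loss path with itself, with $\theta=1$, we obtain the bound
\begin{equation}\label{eq:bound}
0\le w\le h\ \text{ on }[0,\tau]\qquad\text{whenever }\|\psi-\phi\|_\tau\le\eta\text{ and }\min_ic_i>4\eta .
\end{equation}

\begin{claim}\label{cl:stable}
Let $w^n$ be a loss path on $[0,T]$ for $(\psi^n,c^n)$, where $\|\psi^n-\xi\|_T\to0$ and $c^n\to b$. Then $(\xi,b)$ has exactly one loss path $w$, and $(w^n,x^n,u^n)\to(w,x,u)$ uniformly.
\end{claim}

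By \eqref{eq:bound}, $0\le w^n\le h$ for large $n$, so $\|x^n\|_T\le M$ for some finite $M$. Fix $\theta\in(0,1)$. Whether or not $b_i$ is finite,
\[
\limsup_n\,(1-\theta)\|x_i^n\|_T+4\theta\eta\le(1-\theta)\min\{b_i,M\}+4\theta\eta<b_i=\lim_mc_i^m .
\]
So for all large $m$ and $n$, Claim~\ref{cl:compare} applies and gives $w^m\le w^n+\theta h$. By symmetry, $\|w^m-w^n\|_T\le\theta\|h\|_T$. As $\theta$ is arbitrary, $w^n$ converges uniformly to a continuous path $w$. Then $x^n\to x=\pi(\xi-w)$ and $u^n\to u$ uniformly. Thus $x$ is continuous, $x\le b$, and $u$ is nondecreasing with $u(0)=0$. If $x_i(t)<b_i$, then $x_i^n<c_i^n$ on a fixed neighborhood of $t$ for all large $n$. So $u_i^n$, and hence $u_i$, is constant there. Therefore $w$ is a loss path for $(\xi,b)$. Finally, a sequence that alternates between two loss paths for $(\xi,b)$ converges by what we have just shown, so the two coincide. This proves Claim~\ref{cl:stable}.

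\medskip
\textit{Step 2.} From now on, let $\xi(t)=X(0)+\beta t+\sqrt{\lambda_0}\,W(t)$. Because $\min_iX_i=0$ on $E$, the solutions of \eqref{eq:coupled} correspond exactly to the loss paths $w$ for $(\xi,b)$, through
\begin{equation}\label{eq:dictionary}
X=\pi(\xi-w),\qquad U=w-\int_0^\cdot\delta X(s)\,ds,\qquad R=\min_j(\xi_j-w_j).
\end{equation}
By Assumption 2, independence and the functional central limit theorem, $\xi^n\Rightarrow\xi$. Since $\xi$ is continuous, Skorokhod's representation lets us assume that $\xi^n\to\xi$ uniformly on compact intervals, almost surely. Take $N_1,\dots,N_K$ independent of these processes, and build the $n$th system from them and from $\xi^n$, which determines $Q^n(0)$ and $A^n$. Each system keeps its law. By the strong law, almost surely,
\[
\varepsilon_n(\rho):=\max_i\sup_{0\le y\le\rho}\big|n^{-1/2}N_i(\sqrt n\,\delta_i^ny)-\delta_iy\big|\to0\qquad\text{for every }\rho<\infty .
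\]
Fix $T$ and an outcome outside the exceptional null sets, and choose $\eta,\phi,h$ for the path $\xi$ as in Step 1.

After a class-$i$ arrival is blocked, queue $i$ stays full until the next arrival or abandonment in the system. Spread the jump of $\hat L_i^n$ linearly over that interval. This gives a continuous nondecreasing path $u_i^n$ that grows only while queue $i$ is full, and $0\le\hat L_i^n-u_i^n\le n^{-1/2}$. Put $J^n(t)=\int_0^t\hat Q^n(s)\,ds$ and
\[
w^n=\delta J^n+u^n,\qquad\psi^n=\xi^n+(u^n-\hat L^n)+(\delta J^n-\hat G^n).
\]
By \eqref{eq:scaled}, $\hat Q^n=\pi(\psi^n-w^n)$. So $w^n$ is a loss path for $(\psi^n,b^n/\sqrt n)$.

To see that $\psi^n\to\xi$, take $\rho>\|h\|_T/\min_i\delta_i$. Let $\tau_n$ be the first time at which $|J^n|$ reaches $\rho$, or $T$ if that is earlier. Since $\hat G_i^n=n^{-1/2}N_i(\sqrt n\,\delta_i^nJ_i^n)$,
\[
\|\psi^n-\xi\|_{\tau_n}\le\|\xi^n-\xi\|_T+n^{-1/2}+\varepsilon_n(\rho)\to0 .
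\]
For large $n$, \eqref{eq:bound} now gives $\delta J^n(\tau_n)\le w^n(\tau_n)\le h(\tau_n)$. Thus $|J^n(\tau_n)|<\rho$, which forces $\tau_n=T$. Claim~\ref{cl:stable} therefore applies. It shows that \eqref{eq:coupled} has exactly one solution on $[0,T]$, and that $(\hat Q^n,\hat L^n,\hat R^n)$ converges to it uniformly. By uniqueness, the solutions for different $T$ are consistent.

Claim~\ref{cl:stable}, with $c^n=b$, also shows that the continuous inputs admitting a loss path form a closed set, on which the loss path depends continuously on the input. We have just seen that this set has full measure under the law of $\xi$. Hence, on any probability space, the solution on $[0,T]$ exists and is a fixed Borel function of $\xi|_{[0,T]}$. This gives adaptedness and the stated weak convergence. Every point of $E$ is a limit of admissible scaled initial states, so the solution exists from every starting point. For a finite stopping time $\sigma$, the process $X(\sigma+\cdot)$ solves \eqref{eq:coupled} with initial state $X(\sigma)$ and Brownian motion $W(\sigma+\cdot)-W(\sigma)$. By uniqueness it is the same Borel function of these data, which gives the strong Markov property. Part (a) is proved.

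\medskip
\textit{Step 3.} By \eqref{eq:dictionary}, $R=\min_jY_j$, where $Y=\xi-w$ is a continuous semimartingale with
\[
dY=(\beta-\delta X)\,dt+\sqrt{\lambda_0}\,dW-dU .
\]
For $i\ne j$ we have $\langle Y_i-Y_j\rangle_t=2\lambda_0t$. So by (F1), almost surely, exactly one coordinate of $X(t)$ vanishes for Lebesgue-almost every $t$.

The smooth functions $g_k(y)=-k^{-1}\log\sum_je^{-ky_j}$ converge uniformly to $\min_jy_j$. Their gradients are probability vectors, and they converge pointwise to the uniform distribution $p(y)$ on the minimizing indices. Furthermore,
\[
\Delta g_k=-k\sum_j\partial_jg_k\,(1-\partial_jg_k)\le0,
\]
and $\Delta g_k\to0$ locally uniformly on the open set where the minimizing index is unique. Apply It\^o's formula to $g_k(Y)$. By (F2) and $R(0)=0$,
\[
-\frac{\lambda_0}2\int_0^t\Delta g_k(Y)\,ds\ \longrightarrow\ \Lambda(t):=\int_0^tp(Y)^\intercal dY-R(t)
\]
uniformly on compact intervals, almost surely along a subsequence. Thus $\Lambda$ is continuous and nondecreasing, and it is constant on every interval during which only one coordinate of $X$ vanishes.

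If $p_j(Y)>0$, then $X_j=0<b_j$. So the terms $\delta X\,dt$ and $dU$ contribute nothing to $\int p(Y)^\intercal dY$. Also $p(Y)=\chi(X)$ at almost every time. We conclude that
\begin{equation}\label{eq:R}
R(t)=\sqrt{\lambda_0}\int_0^t\chi(X)^\intercal dW+\int_0^t\beta^\intercal\chi(X)\,ds-\Lambda(t).
\end{equation}
Substituting \eqref{eq:R} into \eqref{eq:coupled} gives \eqref{eq:sde}. Finally, the $(m,l)$ entry of $\Sigma\Sigma^\intercal$ is $\lambda_0(\ind{m=l}-\chi_m-\chi_l+\sum_k\chi_k)$, which is \eqref{eq:a}.
\end{proof}

\begin{remark}\label{rm:false}
Theorem 1 of \cite{XF} asserts that $\hat Q^n\Rightarrow X$, where $X$ satisfies \eqref{eq:sde} without the term $V\one$. Its matrix $a$ has the diagonal entries in \eqref{eq:a} and twice the off-diagonal ones. Both of our changes are necessary.

First, take any $K$ and any buffers, with $X(0)=0$ and $\beta_1<0$. For either version of $a$, a matrix $\Sigma$ with $\Sigma\Sigma^\intercal=a$ is bounded, so $\int\Sigma\,dW$ has mean zero. A limit of queue lengths is nonnegative, and so is $U_1$. The equation without $V$ would give
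\[
0\le X_1(t)\le\beta_1t+\Big(\int_0^t\Sigma\,dW\Big)_1 .
\]
Taking expectations yields $0\le\beta_1t$, which is false for $t>0$.

Second, let $K\ge3$. By \eqref{eq:coupled}, $X_m-X_l$ has quadratic variation $2\lambda_0t$ for all $m\neq l$. With doubled off-diagonal entries, this variation would grow at rate $2\lambda_0+2\lambda_0-4\lambda_0=0$ whenever exactly one queue is empty and it is neither $m$ nor $l$. By Step 3, at almost every time this is the case for some pair $(m,l)$, a contradiction.
\end{remark}

\begin{remark}\label{rm:generator}
The corrected equation agrees with the generator computation in \cite{XF}. Let $f\in C^2(\mathbb R^K)$ have bounded gradient, with $\sum_i\partial_if=0$ on $E$ and $\partial_if=0$ on $E\cap\{x_i=b_i\}$ for each $i$. These requirements follow from the conditions \cite[(16)--(17)]{XF}, imposed on $E$. In It\^o's formula for \eqref{eq:sde}, the $dV$ and $dU$ terms then vanish. Hence $f(X(t))-f(X(0))-\int_0^t\mathcal Af(X(s))\,ds$ is a martingale, where
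\[
\mathcal Af=\frac12\sum_{m,l}a_{m,l}\,\partial_m\partial_lf+\sum_m(\beta_m-\delta_mx_m)\,\partial_mf
\]
and $a$ is given by \eqref{eq:a}. For such $f$, this is exactly the first expression for the limiting operator in \cite[(15)]{XF}. These test functions have zero derivative in the direction $\one$, so they cannot detect $V$.
\end{remark}

The case of two classes shows what the additional term represents.

\begin{example}
Let $K=2$ and $Z=X_1-X_2$, so that $X_1=Z^+=\max\{Z,0\}$ and $X_2=Z^-=\max\{-Z,0\}$. By \eqref{eq:coupled},
\[
dZ=(\beta_1-\beta_2-\delta_1Z^++\delta_2Z^-)\,dt+\sqrt{\lambda_0}\,d(W_1-W_2)-dU_1+dU_2 .
\]
This is the double-ended diffusion of \cite[Example~1]{XF}, reflected at $-b_2$ and $b_1$ when these are finite. The term $V\one$ cancels in the difference, so that equation needs no correction. The first coordinate of \eqref{eq:sde} reads $dZ^+=\ind{Z>0}\,dZ+d\Lambda$. This is Tanaka's formula, and $\Lambda$ is half the semimartingale local time of $Z$ at zero.
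\end{example}

We close with two comments on the questions raised at the end of \cite{XF}. First, \eqref{eq:coupled} is the regulated coupled equation proposed there, with $\sigma_i=\sqrt{\lambda_0}$. Theorem~\ref{thm:main}(a) shows that it is well posed and describes the heavy-traffic limit. Second, \eqref{eq:R} is the semimartingale decomposition of the matching process sought there. It also singles out a square root of $a$: the $k$th column of $\Sigma(x)/\sqrt{\lambda_0}$ is $e_k-\chi_k(x)\one$, the jump caused by an admitted arrival of class $k$.

\end{document}
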